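# Minimax Confidence Sets and Goodness-of-Fit Tests for Graphons With Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the eigenvalues of a graphon decay like $k^{-\beta}$, singular value thresholding estimates the probability matrix of an $n$-node network with squared error $n^{-(2\beta-1)/(2\beta)}$, without knowing $\beta$. We determine how much of this accuracy can be certified from one network, in the dense model with independent uniform latent variables. Let $1/2<\alpha<\beta$. Among confidence sets valid for all graphons with decay rate $\alpha$, the smallest possible squared diameter over graphons with decay rate $\beta$ has exact order
$$(n\log n)^{-\frac{(2\alpha-1)(4\beta-1)}{2\beta(4\alpha-1)}}.$$
One polynomial-time procedure attains this order for every $\beta$. Confidence sets therefore adapt partly, but never fully, however close $\beta$ is to $\alpha$. For a general spectrum, the optimal diameter is determined up to logarithms by a truncated fourth moment of the eigenvalues, whereas the estimation error is controlled by a truncated second moment. We also find the exact separation rate for testing that a graphon with decay rate $\alpha$ has rank at most $n^\theta$, where $0<\theta<1/(2\alpha)$. For $\alpha\ge1$, we find the optimal length of a confidence interval for one edge probability, up to a logarithmic factor.

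## 1 Introduction

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a network on $n$ nodes through independent uniform variables $\xi_1,\dots,\xi_n$, which are not observed. The probability matrix is
$$M_{ij}=W(\xi_i,\xi_j)\,\mathbf 1(i\ne j).$$
Given $M$, the symmetric adjacency matrix $A$ has zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(M_{ij})$ for $i<j$.

Chen and Lei (2024) proposed measuring the regularity of $W$ by the decay of its eigenvalues, which does not depend on how the latent space is labelled. Under decay $k^{-\alpha}$, they showed that universal singular value thresholding (USVT) estimates $M$ at the rate $n^{-(2\alpha-1)/(2\alpha)}$. They also showed that this rate is optimal up to a logarithm when $\alpha>1$.

USVT does not use $\alpha$, so it is more accurate whenever the eigenvalues happen to decay faster. An analyst can rely on that extra accuracy only if the data reveal it. This leads to the question of this paper: *how small an error bound can be certified from the network itself?*

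The difficulty comes from eigenvalues far below the noise level $n^{-1/2}$. Together they can account for most of the error. Since each pair of nodes is observed once, their sum of squares is confounded with the Bernoulli variance.

**Previous Work.** USVT was introduced by Chatterjee (2015), and Xu (2018) bounded its risk in terms of the spectrum of $M$.

In the Gaussian sequence model, coefficients of size $k^{-\alpha}$ lead to the same estimation rate as above. There, a confidence ball can be valid at smoothness $s=\alpha-\frac12$ and shrink at the estimation rate for every smoothness up to $2s$ (Robins and van der Vaart, 2006; Cai and Low, 2006). The analogy suggests full adaptation for $\beta\le2\alpha-\frac12$. We show that this fails for networks.

The closest work is that of Carpentier, Klopp, Löffler and Nickl (2018) on matrix completion. When each entry is seen at most once, they prove that rank-adaptive confidence sets exist if the noise variance is known, and not otherwise. They also show that repeated entries remove the obstruction. Related obstructions appear in Baraud (2004) and Barber (2020). Our results identify the best size that remains attainable when adaptation fails, and show that it fails between any two decay classes.

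Entrywise intervals are available for matrices of exactly low rank with a strong signal (Chen, Fan, Ma and Yan, 2019), and for neighborhood smoothing of graphons (Aalipur and Kilby, 2026). Tests of fit for block models have been based on extreme eigenvalues (Lei, 2016) and on signed cycles (Jin, Ke and Luo, 2021; Jin, Ke, Luo and Wang, 2023).

We borrow several tools. Kong and Valiant (2017) estimate spectral moments by cycle sums, and we compute such sums by the partitioning device of Alon, Yuster and Zwick (1995). Polynomial approximation and Poisson moment matching, which turn $n$ into $n\log n$, come from the study of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). The use of a composite null to hide a larger alternative resembles tolerant testing (Canonne et al., 2022).

**Contributions.** For $1/2<\alpha\le\beta$, put
$$\kappa=\frac{2\alpha-1}{4\alpha-1},\qquad \gamma(\alpha,\beta)=\frac{(2\alpha-1)(4\beta-1)}{2\beta(4\alpha-1)}.$$
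The estimation exponent under decay $\beta$ is $\gamma(\beta,\beta)$. Our main result concerns confidence sets that are valid under decay $\alpha$. Their optimal squared diameter under decay $\beta>\alpha$ is $(n\log n)^{-\gamma(\alpha,\beta)}$, up to constants. Note that
$$\gamma(\alpha,\alpha)<\gamma(\alpha,\beta)<\gamma(\beta,\beta).$$
For example, take $\alpha=1$ and $\beta=3/2$. The error bound known in advance is $n^{-1/2}$, the actual error is $O(n^{-2/3})$, and the best certifiable bound is $(n\log n)^{-5/9}$.

We also give a version of this result for every spectrum, derive optimal tests of fit for low-rank models of polynomially growing rank, and treat intervals for single edge probabilities.

**Organization.** Section 2 defines the spectral quantities and the notion of honesty. Section 3 states the results, and Section 4 proves the main upper and lower bounds. Section 5 discusses limitations. Appendices A and B contain the remaining proofs, and Appendix C lists the standard facts we use.

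**Notation.** For an $n\times n$ matrix $Q$, let $\|Q\|_n=\|Q\|_F/n$. Diameters refer to this norm. We identify a kernel with its integral operator, and write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Constants in $\lesssim$ and $\asymp$, and those denoted $c$ or $C$, depend only on the fixed parameters $\alpha,\beta,\theta,L,\delta$. All statements are for $n$ large in terms of these parameters. Throughout,
$$u=\frac1{n\log n},\qquad \tau=\sqrt{\frac{\log n}{n}}.$$

## 2 Spectral Moments and Honesty

### 2.1 Spectral decay

Order the eigenvalues of $W$ so that $|\omega_1|\ge|\omega_2|\ge\cdots$. For $\omega_k\neq0$, choose the orthonormal eigenfunctions so that $\omega_k\varphi_k(x)=\int W(x,y)\varphi_k(y)\,dy$ at every $x$. Bessel's inequality then gives
$$\sum_k\omega_k^2\varphi_k(x)^2\le1\quad\text{for all }x.\tag{1}$$

**Definition 1.** Fix $L\ge1$. For $\alpha>1/2$, let $\mathcal W(\alpha)$ be the set of graphons with $|\omega_k|\le Lk^{-\alpha}$ for all $k$.

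We do not need the condition on the diagonal imposed by Chen and Lei. Our lower bounds use graphons of finite rank, which satisfy it. We define these on convenient probability spaces, which can be transferred to $[0,1]$ in the usual way.

### 2.2 Two truncated moments

For a symmetric kernel $K$ and $v>0$, let $S_v(K)=\sum_k\min\{\omega_k(K)^2,v\}^2$. Define
$$R(W)=\frac1n+\sum_k\min\Big\{\omega_k^2,\frac1n\Big\},\qquad S(W)=\frac1{n^2}+S_u(W).$$

Let $\widehat M$ be the USVT estimate, which keeps the part of the eigendecomposition of $A$ with eigenvalues exceeding $2C_0\sqrt n$ in absolute value. The constant $C_0$ is given in Fact 1. The next lemma is essentially the bound of Chatterjee (2015) and Xu (2018).

**Lemma 1.** Fix $\delta>0$. For every graphon, with probability at least $1-\delta/2$,
$$\|\widehat M-M\|_n^2+(\widehat M_{12}-M_{12})^2+\frac{\operatorname{rank}\widehat M}{n}\lesssim R(W).$$

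We will see that $S(W)$ can be bounded from the data with no assumption on $W$. Spectral decay converts such a bound into a bound on $R(W)$.

**Lemma 2.** If $W\in\mathcal W(\alpha)$ and $S=S(W)$, then
$$S\lesssim u^{2-\frac1{2\alpha}},\qquad \sum_{k:\,\omega_k^2<u}\omega_k^2\lesssim S^\kappa,\qquad R(W)\lesssim\min\Big\{n^{-\frac{2\alpha-1}{2\alpha}},\ S^\kappa+nS\log^2n\Big\}.$$

**Example (Rare Types).** This example shows why fourth powers arise, and it drives our lower bounds. Take $x_1,\dots,x_N>0$ with sum at most one. Node $i$ has type $s_i=s$ with probability $x_s$, and type $0$ otherwise. It also has independent uniform signs $\epsilon_i,y_{i1},\dots,y_{iN}$. Put $y_{i0}=0$ and
$$M_{ij}=\tfrac12+\tfrac14\big(\epsilon_i\,y_{js_i}+\epsilon_j\,y_{is_j}\big),\qquad i\ne j.\tag{2}$$
The functions $1$, $y_{is}$ and $\epsilon_i\mathbf 1(s_i=s)/\sqrt{x_s}$, for $s\ge1$, are orthonormal. The nonzero eigenvalues are therefore $1/2$ and $\pm\sqrt{x_s}/4$.

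Let $F_j$ be the number of types $s\ge1$ carried by exactly $j$ nodes.

**Lemma 3.** In model (2), the conditional law of $A$ given $(F_j)_{j\ge2}$ does not depend on $(x_s)$.

*Proof.* Condition on all types. Suppose node $i$ is the only node of type $s$. For $j\ne i$, the sign $y_{js}$ enters only $M_{ij}$, and it enters linearly. Averaging over these signs gives the same law of $A$ as assigning type $0$ to node $i$. Hence only the classes of two or more nodes sharing a nonzero type matter. Given their sizes, these classes are placed uniformly among the nodes. ∎

The network thus reveals the types only through coincidences, whose expected number is of order $n^2\sum_sx_s^2\asymp n^2\sum_{k\ge2}\omega_k^4$. Yet every node with a nonzero type has a nonconstant row in $M$.

### 2.3 Honest confidence sets

Fix $\delta\in(0,1/3)$. Probabilities are taken over both $\xi$ and $A$.

**Definition 2.** A set of matrices $\mathcal C=\mathcal C(A)$ is *honest* over $\mathcal W(\alpha)$ if $P_W(M\in\mathcal C)\ge1-\delta$ for every $W\in\mathcal W(\alpha)$. Honest intervals for $M_{12}$ are defined in the same way.

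For $\mathcal V\subset\mathcal W(\alpha)$, let $\mathcal D_n(\alpha,\mathcal V)$ be the infimum of all $r$ such that some set honest over $\mathcal W(\alpha)$ satisfies
$$P_W\big(\operatorname{diam}(\mathcal C)^2\le r\big)\ge1-\delta\quad\text{for every }W\in\mathcal V.$$

## 3 Main Results

Our procedure first removes the large eigenvalues, using a pilot sample of nodes and a Nyström extension. It then estimates $S(W)$ from cycles of length up to order $\log n$ in the residual network. The cycle sums are combined using polynomials $P_d$, $d\ge2$, defined by
$$P_d(\sin^2\phi)=\frac1{d^4}\Big(1-\frac{\sin^2d\phi}{d^2\sin^2\phi}\Big)^2,\qquad P_d(y)=\sum_{q=2}^{2d-2}c_{dq}\,y^q .$$

In the algorithm, $C_1$ and $C_2$ are absolute constants, $C_3$ and $C_4$ depend only on $\delta$, and $C_5$ depends on $\alpha,L,\delta$.

**Algorithm 1 (Confidence radius).**

1. Fix disjoint node sets $I,J$ of size $m=\lfloor n/4\rfloor$, and call the other nodes test nodes. Let $A_0=m^{-1}(A_{ij})_{i\in I,j\in J}$. Discard its singular values that are at most $C_1\tau$. Let $G$ be the pseudoinverse of the result, and let $\hat k=\operatorname{rank}G$.

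2. For each test node $i$, put $f_i=m^{-1/2}(A_{ij})_{j\in J}$ and $g_i=m^{-1/2}(A_{ij})_{j\in I}$. For test nodes $i,j$, put
$$X_{ij}=\tfrac12\big(f_i^\top Gg_j+f_j^\top Gg_i\big).$$

3. Let $B=C_2\tau^2$. For each integer $2\le q\le2\log n$, fix $2q$ disjoint groups of $m_q=\lfloor n/(4q)\rfloor$ test nodes. Let $Y_l$ be the block of $A-X$ between groups $l$ and $l+1$, indexed cyclically. Compute
$$\hat t_q=(m_q^2B)^{-q}\operatorname{tr}(Y_1\cdots Y_{2q}).$$

4. Set
$$\widehat S=n^{-2}+C_4B^2\min_{2\le d\le\log n}\Big(\sum_qc_{dq}\hat t_q+\hat kd^{-4}+C_3^d\Big)_+ .$$

5. Return
$$\hat\rho^2=C_5\min\Big\{n^{-\frac{2\alpha-1}{2\alpha}},\ \widehat S^\kappa+n\widehat S\log^2n\Big\}.$$

The algorithm uses one singular value decomposition and $O(\log^2n)$ matrix products. Only the last step uses $\alpha$ and $L$.

**Theorem 1.** Let $\alpha>1/2$. The ball $\{Q:\|Q-\widehat M\|_n\le\hat\rho\}$ and the interval $\widehat M_{12}\pm\hat\rho$ are honest over $\mathcal W(\alpha)$. Each of the following bounds holds with probability at least $1-\delta$.

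1. If $W\in\mathcal W(\alpha)$, then $\hat\rho^2\lesssim S(W)^\kappa\log^5n$.
2. If $\beta>\alpha$ and $W\in\mathcal W(\beta)$, then $\hat\rho^2\lesssim(n\log n)^{-\gamma(\alpha,\beta)}$.

The second bound is optimal, including its logarithm, even among procedures with unlimited computation.

**Theorem 2.** For all $1/2<\alpha<\beta$,
$$\mathcal D_n\big(\alpha,\mathcal W(\beta)\big)\asymp(n\log n)^{-\gamma(\alpha,\beta)}.$$

**Remark.** Any upper confidence bound on the loss $\|\widehat M-M\|_n^2$ defines a confidence ball. So if such a bound is valid over $\mathcal W(\alpha)$, then at some graphon in $\mathcal W(\beta)$ it overstates the loss by a power of $n$, with probability bounded away from zero. This applies in particular to bounds built from cross-validation, the bootstrap or a posterior distribution.

The first bound in Theorem 1 is nearly optimal for every spectrum.

**Theorem 3.** Let $\alpha>1/2$, and let $W_*\in\mathcal W(\alpha)$, possibly depending on $n$. Let $\mathcal V$ consist of all $W\in\mathcal W(\alpha)$ with $|\omega_k(W)|\le|\omega_k(W_*)|$ for every $k\ge2$. Then, uniformly in $W_*$,
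$$S(W_*)^\kappa\log^{-3}n\ \lesssim\ \mathcal D_n(\alpha,\mathcal V)\ \lesssim\ S(W_*)^\kappa\log^5n .$$

**Goodness of Fit.** Block models with $K$ communities have rank at most $K$. So do their degree-corrected and mixed-membership versions, and $K$-dimensional random dot product graphs. For $W\in\mathcal W(\alpha)$, consider testing
$$H_0:\operatorname{rank}W\le K\qquad\text{against}\qquad H_1:\sum_{k>K}\omega_k^2\ge r .$$
The sum in $H_1$ is the squared $L_2$ distance from $W$ to the kernels of rank at most $K$.

**Theorem 4.** Let $\alpha>1/2$ and $K=\lfloor n^\theta\rfloor$, with $0<\theta<1/(2\alpha)$. The infimum of the values $r$ for which some test has both error probabilities at most $\delta$ is of exact order
$$\Big(\frac{K}{n^2\log^2n}\Big)^{\frac{2\alpha-1}{4\alpha-1}}.$$
This order is attained by a polynomial-time test that does not use $\alpha$ or $L$.

This separation is polynomially larger than $K/n$, the order of the USVT risk bound under $H_0$. It is polynomially smaller than the estimation rate over $\mathcal W(\alpha)$.

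**Single Edges.** Model (2) has localized eigenfunctions, and it perturbs only a small fraction of the entries of $M$. The exponent $\gamma(\alpha,\beta)$ does not depend on either feature.

**Theorem 5.** Let $1\le\alpha<\beta$. For every interval for $M_{12}$ that is honest over $\mathcal W(\alpha)$, there is a $W\in\mathcal W(\beta)$ with
$$P_W\big(\mathrm{length}^2\ge c\,(n\log^2n)^{-\gamma(\alpha,\beta)}\big)>\delta .$$
This remains true if both classes are restricted to graphons that have a finite spectral expansion with eigenfunctions bounded by $3$.

Finally, one replicate of the network restores full adaptation, in the spirit of Carpentier et al. (2018).

**Proposition 1.** Suppose we observe a second adjacency matrix $A'$, generated from the same $M$ and conditionally independent of $A$. For a suitable $C=C(\delta)$, consider the ball about $\widehat M$ with squared radius
$$\Big(n^{-2}\langle A-\widehat M,A'-\widehat M\rangle+C\,\frac{1+\operatorname{rank}\widehat M}{n}\Big)_+ .$$
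It is honest over all graphons, and its squared radius is $\lesssim R(W)$ with probability at least $1-\delta$.

## 4 Proofs

The lemmas stated in this section are proved in Appendix A.

### 4.1 Proof of Upper Bound (Theorem 1)

Condition on the pilot data, meaning $A_0$ and the latent variables of $I\cup J$. The triples $z_i=(\xi_i,f_i,g_i)$ of the test nodes are then i.i.d. on a probability space $\mathcal Z$. Given these triples, the edges between test nodes are independent with means $W(\xi_i,\xi_j)$.

We view $W$ and $X$ as symmetric kernels on $\mathcal Z$. This leaves the nonzero eigenvalues of $W$ unchanged. Put $\Delta=W-X$.

**Lemma 4.** There are absolute constants $C_1,C_2\ge1$ such that the following hold with probability $1-o(1)$, uniformly over all graphons.

1. $\operatorname{rank}X\le2\hat k$, and $\hat k\le\#\{k:|\omega_k|\ge10\tau\}$.
2. $\|\Delta\|_{\rm op}^2\le B$ and $\omega_{\hat k+1}^2\le B$.
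3. $\sup_z\|X(z,\cdot)\|_2\le5$ and $\iint X^4\le625\,\hat k$.

Fix pilot data for which these conclusions hold. Let $y_k=\omega_k(\Delta)^2/B\in[0,1]$ and $t_q=\sum_ky_k^q$.

The next lemma is the key estimate. Its variance bound involves the fourth moment $t_2$, but not the second moment $t_1$, which we cannot estimate.

**Lemma 5.** Given such pilot data, for $2\le q\le2\log n$,
$$E\hat t_q=t_q,\qquad \operatorname{Var}\hat t_q\le C^q(1+\hat k+t_2),$$
where $C$ is absolute.

**Lemma 6.** For $d\ge2$, $P_d$ is a polynomial of the stated form, and $\sum_q|c_{dq}|\le C^d$. Moreover $P_d(y)\asymp\min(y,d^{-2})^2$ on $[0,1]$. All constants are absolute.

These lemmas give an upper confidence bound for $S(W)$ that needs no assumption on $W$.

**Proposition 2.** For every graphon, with probability at least $1-\delta/2$, the conclusions of Lemma 4 hold and
$$S(W)\le\widehat S\lesssim S(W)\log^4n .\tag{3}$$
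On the same event, for each fixed $\varepsilon>0$ and all large $n$,
$$\widehat S\le C_{\varepsilon,\delta}\big(S(W)+n^{\varepsilon-2}\big).\tag{4}$$

*Proof.* Put
$$T_d=\sum_kP_d(y_k)+\hat kd^{-4},\qquad \widehat T_d=\sum_qc_{dq}\hat t_q+\hat kd^{-4}.$$
Since $y\le d^2\min(y,d^{-2})$ on $[0,1]$, Lemma 6 gives $\hat k+t_2\le Cd^4T_d$. By Lemmas 5 and 6, $\widehat T_d$ has mean $T_d$ and variance at most $C^d(1+T_d)$.

Apply Chebyshev's inequality with failure probability $\delta2^{-d}/4$ for each $d$, and then use $ab\le(a^2+b^2)/2$. For a suitable $C_3\geq 2$, we obtain simultaneously for all $2\le d\le\log n$
$$\tfrac12T_d\le\widehat T_d+C_3^d\le\tfrac32T_d+2C_3^d.\tag{5}$$

Let $v=B/d^2$. Lemma 6 gives $B^2T_d\asymp S_v(\Delta)+\hat kv^2$. Since $\operatorname{rank}X\le2\hat k$, interlacing of singular values gives
$$|S_v(\Delta)-S_v(W)|\le2\hat kv^2 .$$
Part 1 of Lemma 4 also gives $\hat kv^2\lesssim S_v(W)$. Therefore $B^2T_d\asymp S_v(W)$.

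We have $v/u=C_2(\log n/d)^2\ge1$, so $S_u(W)\le S_v(W)\le(v/u)^2S_u(W)$. For $C_4$ large enough, (5) now yields
$$S(W)\le\widehat S\lesssim\min_{2\le d\le\log n}\Big\{\Big(\frac{\log n}{d}\Big)^4S(W)+C_3^d\,\frac{\log^2n}{n^2}\Big\}.$$
Taking $d=2$ gives (3). Taking $d=\lfloor\varepsilon'\log n\rfloor$ with $\varepsilon'=\min\{1,\varepsilon/(2\log C_3)\}$ gives (4). ∎

*Proof of Theorem 1.* On the event of Proposition 2, Lemma 2 gives $\hat\rho^2\ge cC_5R(W)$. For $C_5$ large enough, honesty of the ball and of the interval follows from Lemma 1.

To bound the radius, note that
$$s^\kappa+ns\log^2n=s^\kappa\Big(1+\frac{s^{1-\kappa}}{u}\log n\Big),\qquad (1-\kappa)\Big(2-\frac1{2\alpha}\Big)=1.\tag{6}$$
By Lemma 2, $S(W)^{1-\kappa}\lesssim u$. Part 1 then follows from (3).

If $W\in\mathcal W(\beta)$, apply Lemma 2 with $\beta$ in place of $\alpha$, and (4) with $\varepsilon=1/(4\beta)$. This gives $\widehat S\lesssim s:=u^{2-1/(2\beta)}$. Since $\beta>\alpha$, we have $s^{1-\kappa}=u^{1+c}$ for some $c>0$. So (6) gives $\hat\rho^2\lesssim s^\kappa=u^{\gamma(\alpha,\beta)}$. ∎

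### 4.2 Proof of Lower Bounds (Theorems 2 and 3)

We add a large number of very small eigenvalues to a graphon. We then adjust a few larger eigenvalues so that all spectral moments from the fourth up to order $\log n$ are unchanged in expectation.

Let $D=\lceil12\log n\rceil$, and let $\eta\in(0,1)$ be a small constant. Throughout this construction, $c$ and $C$ do not depend on $\eta$. Take $b>0$ and $k>0$, put $a=b/D^2$, and assume
$$b\le\frac{\log n}{n},\qquad ka^{1/(2\alpha)}\le1,\qquad n(ka^2)^\kappa\to\infty.\tag{7}$$
Define
$$\mu=\eta ka^2,\qquad x_*=(ka^2)^{1-\kappa}.$$
By (6) and (7), we have $\mu\le1$ and
$$x_*\le a,\qquad \mu\,x_*^{1/(2\alpha)-2}=\eta,\qquad \mu/x_*=\eta(ka^2)^\kappa.\tag{8}$$

**Lemma 7.** There is a finitely supported signed measure $\sigma$ on $[a,b]$ such that
$$\int x^2\,d|\sigma|\le9\mu,\qquad \int x^q\,d\sigma=\mu x_*^{q-2}\quad\text{for }q=2,\dots,D+2 .$$

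Let $\nu_0=\sigma^+$. Let $\nu_1$ be $\sigma^-$ plus an atom of mass $\mu/x_*^2$ at $x_*$. Write $\mathfrak m_q=\int x^q\,d(\nu_0-\nu_1)$. Lemma 7 gives
$$\mathfrak m_q=0\quad(2\le q\le D+2),\qquad |\mathfrak m_q|\le10\,b^{q-2}\quad(q\ge2).\tag{9}$$
Together with (8), it also gives
$$\int x^p\,d\nu_0\le9\eta ka^p\quad(0\le p\le2),\qquad \int x^{1/(2\alpha)}\,d\nu_h\le10\eta\quad(h=0,1).\tag{10}$$

For $h=0,1$, let $(x_s)$ be the points, with multiplicity, of a Poisson process with intensity $\nu_h$. Call the configuration *admissible* if
$$\sum_sx_s^{1/(2\alpha)}\le c_\alpha:=\tfrac12\big(1-2^{-1/\alpha}\big).$$
By (10) and Markov's inequality, this fails with probability at most $C\eta$. Let $W_h$ be the graphon (2) for an admissible configuration, and the constant $1/2$ otherwise.

In both cases $\sum_j|\omega_j|^{1/\alpha}\le1$, which implies $|\omega_j|\le j^{-\alpha}$. Hence $W_0$ and $W_1$ always lie in $\mathcal W(\alpha)$. Let $\mathbb P_h$ be the law of $A$, averaged over $W_h$.

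**Proposition 3.** Assume (7).

1. $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\eta+o(1)$.
2. If $\mathcal C$ is honest over $\mathcal W(\alpha)$, then
$$\mathbb P_0\big(\operatorname{diam}(\mathcal C)^2\ge c\eta(ka^2)^\kappa\big)\ge1-2\delta-C\eta-o(1).$$

*Proof.* Given an admissible configuration, the number of nodes with nonzero type is binomial with success probability $\sum_sx_s$. By Fact 3, the type counts are within total variation distance $\sum_sx_s$ of independent Poisson variables with means $nx_s$. Also $E\sum_sx_s\le10\eta$ by (10).

By the marking theorem, we may therefore treat the $F_j$, at a cost of $C\eta$ in total variation, as independent Poisson variables with means
$$\lambda_{hj}=\int e^{-nx}\frac{(nx)^j}{j!}\,d\nu_h(x).$$
The integrand equals $\sum_{q\ge j}(-1)^{q-j}\binom qj(nx)^q/q!$. For $j\ge2$, only powers $q\ge2$ occur. So (9) gives
$$\sum_{j\ge2}|\lambda_{0j}-\lambda_{1j}|\le\sum_{q>D+2}\frac{(2n)^q}{q!}|\mathfrak m_q|\le40n^2\sum_{q>D}\frac{(2nb)^q}{q!}\le40n^22^{-D}=o(1).$$
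The last inequality uses $q!\ge(q/e)^q$ and $2enb\le D/2$. Fact 3 and Lemma 3 now prove part 1.

For part 2, work under $W_1$. Since $nx_*\le1$, we have $\lambda_{11}\ge n\mu/(ex_*)$, which tends to infinity by (7) and (8). Hence, with probability at least $1-C\eta-o(1)$, we have $F_1\ge cn\mu/x_*$, and at least $n/2$ nodes have type $0$.

Consider the pairs $(i,j)$ in which $i$ is the only node of its nonzero type and $j$ has type $0$. For such a pair, $M_{ij}=\frac12+\frac14\epsilon_iy_{js_i}$, and the sign $y_{js_i}$ affects no other pair. Redraw all these signs from their conditional law given $A$ and all other variables. Call the resulting matrix $M'$.

The pair $(A,M')$ has the same law as $(A,M)$. So $\mathcal C$ contains both $M$ and $M'$ with probability at least $1-2\delta$.

Given the types, each redrawn sign changes with probability $2\cdot\frac34\cdot\frac14=\frac38$, independently of the others. Each change moves an entry by $1/2$. It follows that
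$$\|M-M'\|_n^2\ge cF_1/n\ge c\mu/x_*$$
with probability at least $1-C\eta-o(1)$. By (8), this proves the diameter bound under $\mathbb P_1$. Part 1 transfers it to $\mathbb P_0$. ∎

Since $\delta<1/3$, we can choose $\eta$ so small that $1-2\delta-C\eta>\delta$. Part 2 then has the following consequence:
$$\text{if }P(W_0\in\mathcal V)\ge1-C\eta,\quad\text{then}\quad\mathcal D_n(\alpha,\mathcal V)\gtrsim(ka^2)^\kappa.\tag{11}$$

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, take $b=\log n/n$, so that $a\asymp u$, and take $k=a^{-1/(2\beta)}$. Condition (7) holds because $\beta>\alpha$ and $2\kappa<1$.

By (10), $E\sum_sx_s^{1/(2\beta)}\le9\eta$ under $\nu_0$. With probability at least $1-C\eta$, this sum is at most $c_\beta$, and then $W_0\in\mathcal W(\beta)$. Now (11) gives the lower bound $a^{\kappa(2-1/(2\beta))}\asymp u^{\gamma(\alpha,\beta)}$. ∎

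*Proof of Theorem 3.* Every $W\in\mathcal V$ has $S(W)\le S(W_*)+u^2\le 2S(W_*)$. So the upper bound follows from Theorem 1.

For the lower bound, put $b_j=\min\{\omega_j(W_*)^2,u\}$. We choose $k$ and $b$ in one of two ways.

- If $S_u(W_*)\le2n^{-2}$, take $k=1$ and $b=u$.
- Otherwise, note that the indices $j>\lceil L^4n^2\rceil$ contribute at most $n^{-2}$ to $\sum_jb_j^2$. Comparison with the harmonic series gives an integer $k$ with $kb_k^2\gtrsim S(W_*)/\log n$. Take $b=b_k$.

In both cases $ka^2\gtrsim S(W_*)\log^{-6}n$. In both cases also $b\le L^2k^{-2\alpha}$, so $ka^{1/(2\alpha)}\le(L/D)^{1/\alpha}\le1$. Thus (7) holds uniformly in $W_*$.

By (10) with $p=0$, the null configuration has fewer than $k/2$ points with probability at least $1-18\eta$. In that case $W_0$ has rank at most $k$, and $\omega_j(W_0)^2\le b$ for $j\ge2$. Hence $W_0\in\mathcal V$. Apply (11), and note that $6\kappa<3$. ∎

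## 5 Discussion

The accuracy of USVT is controlled by a truncated second moment of the graphon spectrum. One network gives access only to the higher moments. The accuracy that can be certified is what a truncated fourth moment implies under the assumed decay, and our lower bounds show that this indirect route cannot be improved.

Several questions remain. The bounds for single edges in Theorems 1 and 5 differ by a power of $\log n$, and Theorem 5 requires $\alpha\ge1$. The constants in Algorithm 1 come from concentration inequalities, and would need calibration for practical use. We have also not treated sparse networks, in which the edge probabilities tend to zero.

## A Proofs of the Main Lemmas

### A.1 Upper Bound Lemmas

*Proof of Lemma 1.* Work on the event $\|A-M\|_{\rm op}\le C_0\sqrt n$. Let $j=\operatorname{rank}\widehat M$ and $Z=\sum_i\min\{\lambda_i(M)^2,n\}$. Let $M_1$ be the part of $M$ with eigenvalues exceeding $3C_0\sqrt n$ in absolute value. Weyl's inequality and the triangle inequality give
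$$\operatorname{rank}M_1\le j,\qquad jn\lesssim Z,\qquad \|\widehat M-M_1\|_{\rm op}\le6C_0\sqrt n.\tag{12}$$
Since $\|M-M_1\|_F^2\lesssim Z$, it follows that $\|\widehat M-M\|_F^2+jn\lesssim Z$.

Let $r=\#\{k:\omega_k^2\ge1/n\}$, and compare $M$ with the matrix of rank at most $r$ whose entries are $\sum_{k\le r}\omega_k\varphi_k(\xi_i)\varphi_k(\xi_l)$. Each off-diagonal entry has mean squared error $\sum_{k>r}\omega_k^2$. By (1) and Cauchy–Schwarz, the $i$th diagonal entry has square at most $\sum_{k\le r}\varphi_k(\xi_i)^2$, whose mean is $r$. Therefore
$$EZ\le2rn+n^2\sum_{k>r}\omega_k^2\lesssim n^2R(W).$$

The event we work on is invariant under relabelling the nodes, and $\widehat M$ is equivariant. So all off-diagonal entries of $\widehat M-M$ have the same mean square on this event. Markov's inequality and Fact 1 complete the proof. ∎

*Proof of Lemma 2.* The bounds $S\lesssim u^{2-1/(2\alpha)}$ and $R(W)\lesssim n^{-(2\alpha-1)/(2\alpha)}$ follow by summing the envelope $Lk^{-\alpha}$.

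For any integer $j\ge1$, apply Cauchy–Schwarz to the first $j$ indices and the decay bound to the rest:
$$\sum_{k:\,\omega_k^2<u}\omega_k^2\le\sqrt{jS}+Cj^{1-2\alpha}.$$
The choice $j=\lceil S^{-1/(4\alpha-1)}\rceil$ makes this $O(S^\kappa)$.

At most $S/u^2$ eigenvalues satisfy $\omega_k^2\ge u$, and each contributes at most $1/n$ to $R(W)$. Their total is at most $nS\log^2n$. Finally, $1/n\le nS$. ∎

*Proof of Lemma 4.* Let $r=\#\{k:|\omega_k|\ge10\tau\}$, so that $r\le n$. Put $\varphi=(\varphi_1,\dots,\varphi_r)^\top$ and $\Sigma=\operatorname{diag}(\omega_1,\dots,\omega_r)$. Write
$$W(x,y)=\varphi(x)^\top\Sigma\varphi(y)+W'(x,y).$$
Then $\|W'\|_{\rm op}\le10\tau$ and $\|W'(\cdot,y)\|_2\le1$. By (1), $|\Sigma\varphi(x)|\le1$ and $|\varphi(x)|\le1/(10\tau)$.

Let $U$ and $V$ have rows $m^{-1/2}\varphi(\xi_i)^\top$, for $i\in I$ and $i\in J$ respectively. By Fact 2(a), with probability $1-o(1)$ all eigenvalues of $U^\top U$ and $V^\top V$ lie in $[\frac12,2]$.

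*Step 1: the remainders.* For a generic test node $z=(\xi,f,g)$, put $e=f-V\Sigma\varphi(\xi)$. Since $|f|\le1$, we have $|e|\le3$. Given the latent variables of $J$,
$$E\,ee^\top=m^{-1}\big(\langle W'(\cdot,\xi_j),W'(\cdot,\xi_l)\rangle\big)_{j,l\in J}+\Lambda,$$
where $\Lambda$ is diagonal with entries in $[0,1/m]$.

The first matrix has the same norm as $m^{-1}\sum_{j\in J}W'(\cdot,\xi_j)\otimes W'(\cdot,\xi_j)$. By Fact 2(b), this norm is at most $800\tau^2$ with probability $1-o(1)$. Thus $\|E\,ee^\top\|_{\rm op}\le C\tau^2$. The same argument applies with $g$ and $U$ in place of $f$ and $V$.

Given the latent variables of $J$, the rows of $\sqrt m\,(A_0-U\Sigma V^\top)$ are independent copies of $e$. A second use of Fact 2(b) gives $\|A_0-U\Sigma V^\top\|_{\rm op}\le C\tau$ with probability $1-o(1)$.

Define operators into $L_2(\mathcal Z)$ by $\mathcal Fv=f^\top v$, $\mathcal Gv=g^\top v$ and $\Phi v=\varphi(\xi)^\top v$. The operator $\Phi$ is an isometry. We have shown that, for an absolute constant $C_1$, each of
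$$\mathcal F-\Phi\Sigma V^\top,\qquad \mathcal G-\Phi\Sigma U^\top,\qquad A_0-U\Sigma V^\top$$
has operator norm at most $C_1\tau$. Weyl's inequality gives $\hat k\le r$. Since $X$ is the symmetrization of $\mathcal FG\mathcal G^*$, part 1 follows.

*Step 2: the operator norm.* The pseudoinverses $U^+$ and $V^+$ have norm at most $\sqrt2$. Hence
$$\mathcal F=\Phi U^+A_0+\mathcal E_1,\qquad \mathcal G=\Phi V^+A_0^\top+\mathcal E_2,\qquad \|\mathcal E_1\|_{\rm op},\|\mathcal E_2\|_{\rm op}\le3C_1\tau .$$
The matrices $A_0G$ and $GA_0$ are orthogonal projections. Also $\|G\|_{\rm op}\le1/(C_1\tau)$ and $\|A_0GA_0-A_0\|_{\rm op}\le C_1\tau$. It follows that
$$\|\mathcal FG\|_{\rm op}\le5,\qquad \|G\mathcal G^*\|_{\rm op}\le5.\tag{13}$$
The same facts give, with errors measured in operator norm,
$$\mathcal FG\mathcal G^*=\Phi U^+A_0(V^+)^\top\Phi^*+O(\tau)=\Phi\Sigma\Phi^*+O(\tau)=W+O(\tau).$$
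The left side has rank at most $\hat k$, so $|\omega_{\hat k+1}|=O(\tau)$. Symmetrizing gives $\|\Delta\|_{\rm op}=O(\tau)$. This proves part 2.

*Step 3: the entries.* Let $H(z,z')=f^\top Gg'$. Since $|f|,|g'|\le1$, (13) shows that every row and column of $H$ has $L_2$ norm at most $5$. Moreover $|H(z,z')|\le|Gg'|$. Integrating first in $z$ gives
$$\iint H^4\le25\,E|Gg'|^2=25\,\|G\mathcal G^*\|_{\rm HS}^2\le625\,\hat k .$$
Symmetrization preserves both bounds, which proves part 3. ∎

*Proof of Lemma 5.* The trace in Algorithm 1 sums over cycles with one node in each group. The $2q\ge4$ edges of such a cycle are distinct. So each cycle has mean $\operatorname{tr}\Delta^{2q}=B^qt_q$, and $E\hat t_q=t_q$.

For the second moment, classify pairs of cycles by the set $T\subset\{1,\dots,2q\}$ of groups in which they use the same node. Let $\Gamma_T$ be the mean of the product of two such cycles. Then
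$$E\hat t_q^{\,2}=B^{-2q}\sum_Tm_q^{-|T|}\big(1-m_q^{-1}\big)^{2q-|T|}\,\Gamma_T.\tag{14}$$
The term $T=\varnothing$ is at most $t_q^2$.

A set $T$ of size $s\ge1$ cuts the cycle into arcs of lengths $\ell_1,\dots,\ell_s$, which sum to $2q$. On an arc of length one, the two cycles share an edge. On a longer arc, they follow paths with disjoint interiors. Write $\Delta^{(\ell)}$ for the kernel of the operator $\Delta^\ell$, and define the nonnegative symmetric kernels
$$K_1=W(1-X)^2+(1-W)X^2,\qquad K_\ell=\big(\Delta^{(\ell)}\big)^2\quad(\ell\ge2),$$
where products and squares are pointwise. Then
$$\Gamma_T=\int\prod_{j=1}^sK_{\ell_j}(z_j,z_{j+1})\,dz_1\cdots dz_s,\qquad z_{s+1}=z_1 .$$

By Lemma 4, $\|\Delta(z,\cdot)\|_2\le6$ for every $z$. For $\ell\ge2$, we have $\Delta^{(\ell)}(z,z')=\langle\Delta(z,\cdot),\Delta^{\ell-2}\Delta(z',\cdot)\rangle$. Therefore
$$\sup_z\int K_\ell(z,z')\,dz'\le CB^{\ell-1},\qquad \sup K_\ell\le CB^{\ell-2},\qquad \iint K_\ell\le B^\ell t_2 .$$
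For $\ell=1$, use $K_1\le2+2X^2$ and part 3 of Lemma 4. Schur's test bounds the operator norm by the largest row integral. We conclude that, for every $\ell\ge1$,
$$\|K_\ell\|_{\rm op}\le CB^{\ell-1},\qquad \|K_\ell\|_{\rm HS}^2\le CB^{2\ell-2}(1+\hat k+t_2).$$

If $s\ge2$, then $\Gamma_T=\operatorname{tr}(K_{\ell_1}\cdots K_{\ell_s})$. Bound two factors in Hilbert–Schmidt norm and the others in operator norm. This gives
$$\Gamma_T\le C^sB^{2q-s}(1+\hat k+t_2).$$
If $s=1$, then $0\le\Delta^{(2q)}(z,z)\le CB^{q-1}$, and so
$$\Gamma_T=\int\Delta^{(2q)}(z,z)^2\,dz\le CB^{q-1}\operatorname{tr}\Delta^{2q}\le CB^{2q-1}t_2 .$$
The same bound therefore holds for every $s\ge1$. Substituting into (14),
$$\operatorname{Var}\hat t_q\le\Big(1+\frac{C}{m_qB}\Big)^{2q}(1+\hat k+t_2).$$
Finally, $q\le2\log n$ implies $m_q\ge n/(16\log n)$, so $m_qB\ge1/16$. ∎

*Proof of Lemma 6.* Put $y=\sin^2\phi$ with $0\le\phi\le\pi/2$. Fejér's identity gives
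$$Q_d(y):=1-\frac{\sin^2d\phi}{d^2\sin^2\phi}=\frac4{d^2}\sum_{j=1}^{d-1}(d-j)\sin^2j\phi .$$
Here $\sin^2j\phi=\{1-\mathsf T_j(1-2y)\}/2$, where $\mathsf T_j$ is the Chebyshev polynomial. The absolute values of the coefficients of $\mathsf T_j(1-2y)$ sum to $\mathsf T_j(3)\le6^j$. So $Q_d$ has degree $d-1$, vanishes at zero, and has absolute coefficient sum at most $C^d$.

It remains to show that $Q_d(y)\asymp\min(d^2y,1)$. The upper bound follows from $\sin^2j\phi\le\min(j^2y,1)$.

If $d^2y\ge2$, the first expression for $Q_d$ gives $Q_d(y)\ge1/2$. Otherwise $d\phi\le\pi/\sqrt2<\pi$. Then $\sin j\phi\ge cj\phi\ge cj\sqrt y$ for all $j<d$, and the second expression gives $Q_d(y)\ge cd^2y$. Since $P_d=d^{-4}Q_d^2$, the lemma follows. ∎

### A.2 Lower Bound Lemma

*Proof of Lemma 7.* Let $v_0<\dots<v_D$ be the extreme points of $\mathsf T_D$, mapped affinely to $[a,b]$. Let $\ell_0,\dots,\ell_D$ be the corresponding Lagrange polynomials. Give $\sigma$ the mass $\mu\,\ell_j(x_*)/v_j^2$ at $v_j$. Interpolation is exact up to degree $D$, which gives the moment identities.

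Since $0\le x_*\le a$, the numbers $\ell_j(x_*)$ alternate weakly in sign. The mapped Chebyshev polynomial takes the alternating values $\pm1$ at the $v_j$. So $\sum_j|\ell_j(x_*)|$ equals the absolute value of that polynomial at $x_*$. Hence
$$\sum_j|\ell_j(x_*)|\le\mathsf T_D\Big(\frac{b+a}{b-a}\Big)\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^D=\Big(\frac{D+1}{D-1}\Big)^D\le9 .\qquad∎$$

## B Proofs of Theorems 4 and 5 and Proposition 1

*Proof of Theorem 4.* For the upper bound, reject $H_0$ if $\hat k>K$ or $\widehat S>C'Ku^2$. Work on the event of Proposition 2.

Under $H_0$, Lemma 4 gives $\hat k\le K$. Also $S_u(W)\le Ku^2$. So (4) with $\varepsilon=\theta/2$ shows that the test accepts, provided $C'=C'(\theta,\delta)$ is large enough.

Conversely, suppose that $W\in\mathcal W(\alpha)$ and the test accepts. Then $S(W)\le C'Ku^2$, so at most $C'K$ eigenvalues satisfy $\omega_k^2\ge u$. Lemma 4 gives $\omega_k^2\le B$ for all $k>K$. By Lemma 2,
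$$\sum_{k>K}\omega_k^2\lesssim\frac{K\log n}{n}+(Ku^2)^\kappa\lesssim(Ku^2)^\kappa .$$
The last step uses $\theta(1-\kappa)<1-2\kappa$, which is equivalent to $\theta<1/(2\alpha)$. So the test rejects under $H_1$ when $r$ is a large enough multiple of $(Ku^2)^\kappa$.

For the lower bound, use Section 4.2 with $k=K$ and $b=\log n/n$. Condition (7) holds, and $Ka^{1/(2\alpha)}\to0$ implies $a/x_*\to\infty$. By (10) with $p=0$, $W_0$ has rank at most $K$ with probability at least $1-18\eta$.

Under $\nu_1$, the number $N$ of points at $x_*$ is Poisson with mean $\mu/x_*^2=\eta K(a/x_*)^2$, which is of larger order than $K$. So, with probability at least $1-C\eta-o(1)$,
$$\sum_{j>K}\omega_j(W_1)^2\ge\frac{(2N-K)\,x_*}{16}\ge\frac{c\mu}{x_*}\ge c\eta(Ku^2)^\kappa .$$
By part 1 of Proposition 3, the two error probabilities of any test at this separation sum to at least $1-C\eta-o(1)$. This exceeds $2\delta$ when $\eta$ is small. ∎

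*Proof of Theorem 5.* Use the measures $\nu_0,\nu_1$ of Section 4.2 with $b=1/n$ and $k=a^{-1/(2\beta)}$. Now $a\asymp1/(n\log^2n)$. Replace model (2) by
$$M_{ij}=\tfrac12+\tfrac14\sum_s\epsilon_s\sqrt{x_s}\,y_{is}y_{js},\qquad i\ne j.\tag{15}$$
The $\epsilon_s$ are independent uniform signs, drawn once as part of the graphon. The latent coordinates $y_{is}$ are independent, with density $\cos^2(\pi y/2)$ on $[-1,1]$. Their variance is $v=\frac13-\frac2{\pi^2}>\frac19$.

Since $\alpha\ge1$, an admissible configuration has $\sum_s\sqrt{x_s}\le1/2$, so (15) defines a graphon. Its nonzero eigenvalues are $1/2$ and $\epsilon_sv\sqrt{x_s}/4$. Its eigenfunctions $1$ and $y_{is}/\sqrt v$ are bounded by $3$. For inadmissible configurations we again use the constant $1/2$.

As before, $W_0$ and $W_1$ lie in $\mathcal W(\alpha)$, and $W_0\in\mathcal W(\beta)$ with probability at least $1-C\eta$.

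*Step 1: the two laws of $A$ are close.* Fix an event for $A$. For a configuration $\chi$ with $\sum_s\sqrt{x_s}\le1$, let $p(\chi)$ be the probability of this event under (15), averaged over the signs. Put $p(\chi)=0$ for other configurations.

Let $E_t$ denote expectation for the Poisson process with intensity $(1-t)\nu_0+t\nu_1$. Differentiating in the finitely many Poisson means gives
$$\frac{d}{dt}E_t\,p(\chi)=E_t\int\big[p(\chi\cup\{x\})-p(\chi)\big]\,d(\nu_1-\nu_0)(x).\tag{16}$$
The sum $\sum_s\sqrt{x_s}$ has mean at most $10\eta$, and its terms are at most $n^{-1/2}$. For small $\eta$, a Chernoff bound shows that it exceeds $1/2$ with probability at most $e^{-\sqrt n/4}$. The total masses of $\nu_0$ and $\nu_1$ are polynomial in $n$. So these configurations contribute $o(1)$ to (16).

For any other $\chi$, condition on its signs and latent coordinates. They determine edge probabilities $p_{ij}\in[\frac38,\frac58]$. Under these probabilities, the variables
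$$\zeta_{ij}=\frac{A_{ij}-p_{ij}}{4p_{ij}(1-p_{ij})},\qquad i<j,$$
are independent and centered, with variance at most $4/15$. Adding one point $x$ gives the likelihood ratio
$$\mathcal L_x=E_{\epsilon,y}\prod_{i<j}\big(1+\epsilon\sqrt x\,y_iy_j\zeta_{ij}\big)=\sum_Hc_H\,x^{|H|/2}\prod_{ij\in H}\zeta_{ij}.$$
Here $H$ ranges over simple graphs on $\{1,\dots,n\}$ whose degrees are all even and whose number of edges $|H|$ is even. The coefficients satisfy $0\le c_H\le1$.

Every nonempty such $H$ has at least four edges, so only powers $x^q$ with $q\ge2$ occur in $\mathcal L_x-1$. By orthogonality and (9),
$$E\Big(\int(\mathcal L_x-1)\,d(\nu_1-\nu_0)\Big)^2\le100n^4\sum_{|H|>2D}\Big(\frac4{15n}\Big)^{|H|}\le100n^4\,2^{-2D}\sum_Hw^{|H|},$$
where $w=8/(15n)$. With independent uniform signs $\varsigma_i$,
$$\sum_Hw^{|H|}\le E\prod_{i<j}(1+w\varsigma_i\varsigma_j)\le E\exp\Big\{\frac w2\Big(\sum_i\varsigma_i\Big)^2\Big\}\le(1-wn)^{-1/2}.$$
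So (16) is $o(1)$, uniformly in $t$ and in the event. Allowing for inadmissible configurations, we obtain $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\eta+o(1)$.

*Step 2: honest intervals are long under $W_1$.* Fix an admissible configuration with $N\ge1$ points at $x_*$, and fix its signs. For each of these $N$ points $s$, shift $y_{1s}$ by $\eta\epsilon_sy_{2s}/\sqrt N$. Call the shifted coordinates $y'$, and let $M'$ be the matrix they give in (15). Its off-diagonal entries lie in $[\frac14,\frac34]$.

The square root of the density of $y_{1s}$ is Lipschitz and compactly supported, and the shift vector has norm at most $\eta$. Conditioning on node 2 and adding squared Hellinger distances over the coordinates shows that the laws of $y$ and $y'$ are within $C\eta$ in total variation.

Only the first row and column of $M$ change, and
$$M'_{1j}-M_{1j}=\frac{\eta\sqrt{x_*}}{4\sqrt N}\sum_sy_{2s}y_{js},$$
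where the sum is over the $N$ shifted coordinates. The expected Kullback–Leibler divergence between the two conditional laws of $A$ is therefore at most $C\eta^2(nx_*+Nx_*)\le C\eta^2$.

By Pinsker's inequality, $(A,M')$ and $(A,M)$ are within $C\eta$ in total variation, where in both pairs $A$ is drawn from $M$. So an honest interval contains both $M_{12}$ and $M'_{12}$ with probability at least $1-2\delta-C\eta$.

Under $\nu_1$, $N$ is Poisson with mean $\mu/x_*^2\to\infty$. By the law of large numbers, with probability at least $1-C\eta-o(1)$,
$$(M'_{12}-M_{12})^2\ge c\eta^2Nx_*\ge c\eta^2\mu/x_*=c\eta^3a^{\gamma(\alpha,\beta)} .$$
Step 1 transfers the resulting bound on the length to $\mathbb P_0$. Choosing $\eta$ small, as in (11), completes the proof. ∎

*Proof of Proposition 1.* Take $M_1$ and $j=\operatorname{rank}\widehat M$ as in the proof of Lemma 1. Then
$$\langle A-\widehat M,A'-\widehat M\rangle-\|M-\widehat M\|_F^2=\langle A-\widehat M,A'-M\rangle+\langle A-M,M-M_1\rangle+\langle A-M,M_1-\widehat M\rangle .$$
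The first term on the right is centered given $(A,M)$, and the second is centered given $M$. Both have variance $O(n^2)$, because $\|A-\widehat M\|_F\le n$ and $\|M-M_1\|_F\le n$.

On the event of Fact 1, (12) bounds the third term by $C_0\sqrt n\cdot2j\cdot6C_0\sqrt n$. So, with probability at least $1-\delta/2$, the whole right side is at most $C(1+j)n$ in absolute value. This proves honesty. Lemma 1 then bounds the radius. ∎

## C Auxiliary Results

**Fact 1** (Vershynin, 2018, Corollary 4.4.8). There is an absolute constant $C_0\ge1$ such that, for every $M$, $\|A-M\|_{\rm op}\le C_0\sqrt n$ with probability at least $1-4e^{-n}$.

**Fact 2** (matrix Chernoff bounds; Tropp, 2015, Theorems 5.1.1 and 7.2.1). Let $w_1,\dots,w_m$ be i.i.d. random vectors with $\|w_i\|^2\le h$. Put $\widehat\Xi=m^{-1}\sum_iw_i\otimes w_i$ and $\Xi=E\widehat\Xi$.

(a) If the vectors lie in $\mathbb R^r$ and $\Xi$ is the identity, then all eigenvalues of $\widehat\Xi$ lie in $[\frac12,2]$ with probability at least $1-2re^{-m/(8h)}$.

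(b) If the vectors lie in a separable Hilbert space and $v\ge\max\{\|\Xi\|_{\rm op},h/m\}$, then
$$P\big(\|\widehat\Xi\|_{\rm op}>8v\big)\le2(1+h/v)\,e^{-8mv/h}.$$

Part (b) uses the intrinsic-dimension bound with a majorant of $\Xi$ that has norm $v$ and trace at most $h+v$. It extends to infinite dimension through increasing finite-rank projections. We apply it with $m\ge n/5$ and $v\ge h\tau^2$, so the bound is $o(1)$.

**Fact 3** (Poisson approximation). For $p\in[0,1]$ and $\lambda,\lambda'\ge0$,
$$\mathrm{TV}\big(\mathrm{Bin}(n,p),\mathrm{Poi}(np)\big)\le p,\qquad \mathrm{TV}\big(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda')\big)\le|\lambda-\lambda'| .$$
The first bound follows from Barbour and Hall (1984). The second follows by adding an independent Poisson variable to the one with the smaller mean.
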